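# Which Regression Models Survive a Finite Submission? Local Privacy with an Unknown Covariate Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A locally private protocol in which every user submits a few bits and receives nothing is easy to deploy. When the covariates are private, their distribution is unknown, and the protocol of Ono, Minami and Hino substitutes a provisional one. We ask for which regression models some finite submission determines the coefficient without this guess. For analytic response families, the condition is that the family satisfy a Stein identity with polynomial coefficients. In binary regression, this means that the success probability is a rational function of the linear predictor. In a canonical generalized linear model, it means that the base measure dominates a multiple of Lebesgue measure on some interval. Thus no fixed finite submission, private or not, identifies a logistic, probit or Poisson regression. For Gaussian, gamma and asymmetric Laplace regression with $d$ covariates, exactly $\binom{d+2}{2}$ symbols are necessary and sufficient. Logistic regression needs $\Theta(\log\log n)$ bits to attain the root-$n$ rate.

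## 1 INTRODUCTION

Under local differential privacy (LDP), users randomize their records before a curator sees them. Ono et al. (2022) proposed particularly light LDP protocols for regression. In their private-covariate protocol, each user applies a bit flip to every covariate and to the truncated response. The curator sends nothing, and nobody waits.

The likelihood of these bits involves the unknown covariate distribution, which we call the *design*. Ono et al. insert a provisional design $\hat F_{\mathbf X}$ and prove asymptotic normality around the maximizer of the resulting population quasi-likelihood. They leave the choice of $\hat F_{\mathbf X}$ open. Without privacy this difficulty does not arise, because the design factors out of the likelihood.

We ask when the guess can be avoided: **for which regression models does some finite submission determine the true coefficient, whatever the design?** Models without finite-dimensional sufficient statistics are not automatically excluded. Identification is much weaker than sufficiency, and we allow the curator to assume that the regression model is correct.

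Our contributions are as follows; see Table 1.

1. We characterize the analytic models that admit such a submission (Theorems 1 and 2). When one exists, it can be made private and gives an asymptotically normal estimator. Otherwise, every finite submission confuses almost every coefficient with all of its neighbors.
2. We find the exact smallest alphabet for a class of models that includes the running example of Ono et al. (Theorem 3). Their own mechanism has more symbols but does not identify the coefficient, so no choice of $\hat F_{\mathbf X}$ repairs it.
3. We show that, in fixed dimension, $\Theta(\log\log n)$ bits are necessary and sufficient for root-$n$ logistic regression (Theorem 4).

*Table 1: Submissions with $d$ private covariates, no intercept and an unknown design.*

| Model | Mechanism | Symbols | Coefficient recovered |
|---|---|---|---|
| Asymmetric Laplace | Ono et al. | $2^{d+1}$ | No |
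| Asymmetric Laplace, Gaussian, gamma | Ours | $\binom{d+2}{2}$, the minimum | At rate $n^{-1/2}$ |
| Logistic, probit, Poisson | Any fixed one | Any finite number | No |
| Logistic | Depending on $n$ | $(\log n)^{\Theta(1)}$ | At rate $n^{-1/2}$ |

Several lines of work are related. Non-interactive LDP regression commonly uses noisy moments and polynomial approximation (Smith et al., 2017; Zheng et al., 2017), as do the non-private summaries of Huggins et al. (2017). Hill and Slawski (2026) analyze least squares from one-bit data. Liu and Hu (2026) use a finite alphabet for quantile regression, but their mechanism depends on the current iterate. Acharya and Sun (2019) bound the alphabet needed for distribution estimation when all users share one mechanism. The lower bounds of Munteanu et al. (2018) and Dexter et al. (2024) concern approximating the logistic loss on worst-case data, which is a stronger requirement than ours. A recent preprint (arXiv:2612.32361) shows that the link affects whether one particular summary, binomial counts, identifies a random-effects regression. To our knowledge, neither a classification over all finite mechanisms nor the alphabet bounds below were known.

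Removing a nuisance distribution by orthogonality is the idea of functional differencing (Bonhomme, 2012). There the observation scheme is given, whereas we range over all schemes. Our main geometric step concerns maps that send hyperplanes into hyperplanes, as in Timorin (2012). It adapts the method of Forstnerič (1989) for proving that sphere maps are rational.

Section 2 fixes the model. Section 3 gives the general results, Section 4 applies them, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 PRELIMINARIES

We write $Fg$ for the expectation of $g$ under $F$.

### 2.1 Regression Model

Let $d\ge2$. The covariate domain is either $\mathcal X=[-1,1]^d$ or, with an intercept, $\mathcal X=\{1\}\times[-1,1]^{d-1}$. Let $k\in\{d,d-1\}$ be the number of nonconstant coordinates, and let $\lambda$ be the uniform distribution on $\mathcal X$. Fix $M>1$. The class $\mathcal G$ consists of the designs $G$ with $1/M\le dG/d\lambda\le M$.

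The coefficient lies in a compact set $\mathcal B\subset\mathbb R^d$ with nonempty interior. An open interval $I$ contains $\beta^\top x$ for all $\beta\in\mathcal B$ and $x\in\mathcal X$. The response family $\{F_\theta:\theta\in I\}$ on $\mathbb R$ is known and has densities $f_\theta$ with respect to a $\sigma$-finite measure $\nu$. The $n$ records are independent with law $P_{\beta,G}$, under which
$$X\sim G,\qquad Y\mid X=x\sim F_{\beta^\top x}.$$

**Assumption 1.** The map $\theta\mapsto f_\theta$ from $I$ to $L^1(\nu)$ is injective and continuously differentiable.

Assumption 1 holds throughout. The classification also uses the following.

**Assumption 2.** This map is real analytic.

### 2.2 Mechanisms

A *mechanism* is a Markov kernel $Q(z\mid x,y)$ with finitely many outputs, used independently by every user. It is $\epsilon$-LDP if $Q(z\mid x,y)\le e^\epsilon Q(z\mid x',y')$ for all arguments. We write $QP$ for the output law.

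**Definition 1.** A mechanism *identifies* $\beta$ if, on $\mathcal B\times\mathcal G$, the equality $QP_{\beta,G}=QP_{\beta',G'}$ implies $\beta=\beta'$. A sequence of mechanisms $Q_n$ *attains the root-$n$ rate* if some estimators satisfy
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\beta\in\mathcal B,\,G\in\mathcal G}\Pr(\sqrt n\,|\hat\beta_n-\beta|>L)=0.$$

For a bounded measurable vector $v(x,y)\in\mathbb R^m$, such as the vector of output probabilities, put
$$u(x,\theta)=\int v(x,y)\,dF_\theta(y),\qquad u_\beta(x)=u(x,\beta^\top x),\qquad \Gamma(\beta)=\int u_\beta u_\beta^\top\,d\lambda .$$
The last two are defined on the open convex set $\mathcal O=\{\beta:\beta^\top\mathcal X\subset I\}$. The map $\beta\mapsto u_\beta$ is $C^1$ in the supremum norm, with $\partial_i u_\beta=x_i\dot u_\beta$, where $\dot u_\beta(x)=\partial_\theta u(x,\beta^\top x)$. Under Assumption 2 it is analytic.

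## 3 PROTOCOLS AND THEIR LIMITS

The following property of the response family decides our question.

**Definition 2.** A *polynomial Stein identity* is a finite list of bounded measurable functions $g_j(y)$, with $\theta\mapsto F_\theta g_j$ not identically zero for some $j$, such that
$$\sum_j\theta^jF_\theta g_j=0\qquad\text{for all }\theta\in I. \tag{1}$$

### 3.1 Models without an Identity

Suppose that the curator knows $P_{\beta,G}v$. If the components of $u_\beta$ are linearly independent, a change of design can cancel any small change of coefficient.

**Lemma 1.** Suppose $v_1=1$ and $\Gamma(\beta)$ is nonsingular. For $\beta'$ near $\beta$, there are $G_{\beta'}\in\mathcal G$ with $G_\beta=\lambda$ and $P_{\beta',G_{\beta'}}v=P_{\beta,\lambda}v$. Their densities form a $C^1$ map into $L^\infty(\lambda)$.

*Proof.* Give $G_{\beta'}$ the density $1+h$, where
$$h=u_{\beta'}^\top\Gamma(\beta')^{-1}\int(u_\beta-u_{\beta'})\,d\lambda .$$
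Then $\int u_{\beta'}(1+h)\,d\lambda=\int u_\beta\,d\lambda$. The first component gives $\int h\,d\lambda=0$, and $\|h\|_\infty\to0$ as $\beta'\to\beta$. ∎

Call $v$ *reduced* if $c=0$ is the only vector with $c^\top u(x,\cdot)\equiv0$ for almost every $x$. Given any $v$, we can prepend the constant $1$ and delete redundant components until it is reduced. The expectations of the deleted components are fixed linear combinations of the remaining ones.

The central step is that a dependence among the components of $u_\beta$ at every $\beta$ forces (1), even when $v$ is merely measurable in $x$.

**Lemma 2.** Suppose Assumption 2 holds and there is no polynomial Stein identity. If $v$ is reduced, then $\Gamma(\beta)$ is nonsingular for almost every $\beta\in\mathcal O$.

See Appendix A.1 for the proof. These lemmas give part (i) of the next theorem. Part (ii) is proved in the same appendix.

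**Theorem 1.** Suppose Assumption 2 holds and there is no polynomial Stein identity.

(i) Let $Q$ be any mechanism, private or not. For almost every interior point $\beta$ of $\mathcal B$ and every $\beta'$ sufficiently close to it, some $G'\in\mathcal G$ satisfies $QP_{\beta',G'}=QP_{\beta,\lambda}$.

(ii) For fixed $\epsilon$, no sequence of $\epsilon$-LDP mechanisms with a bounded number of outputs attains the root-$n$ rate.

### 3.2 Models with an Identity

Our protocols use the bit flip to submit moments. Let $C_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$.

**Lemma 3.** Let $T_1,\dots,T_s$ be functions of the record with values in $[-1,1]$, and let $\pi_1,\dots,\pi_s$ be positive probabilities summing to one. There is an $\epsilon$-LDP mechanism with $s+1$ outputs that gives unbiased estimates of all the $T_j$, with variances at most $4C_\epsilon^2/\pi_j$.

*Proof.* The user draws $j$ from $\pi$. She submits $Z=j$ with probability $\frac12+T_j/(2C_\epsilon)$, and $Z=0$ otherwise. This is a post-processing of an independent index and an $\epsilon$-LDP bit flip. The estimate is $C_\epsilon(2\cdot\mathbf 1[Z=j]/\pi_j-1)$. ∎

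Other bounded statistics are submitted after rescaling. Given an identity (1), define
$$R(t,\theta)=\sum_jt^jF_\theta g_j,\qquad w(\theta)=-\partial_tR(t,\theta)\big|_{t=\theta}.$$
Call the identity *regular* if, for each $\beta\in\mathcal B$, the function $w(\beta^\top x)$ is nonnegative and not almost everywhere zero. The function
$$\psi(b)=P_{\beta,G}\Big[X\sum_j(b^\top X)^jg_j(Y)\Big] \tag{2}$$
vanishes at $b=\beta$ for every design. It is a polynomial in $b$ whose coefficients involve only finitely many moments. Appendix A.2 turns this into an estimator.

**Theorem 2.** Suppose there is a regular identity. For every $\epsilon>0$, a single $\epsilon$-LDP mechanism attains the root-$n$ rate. At every $(\beta,G)\in\mathcal B\times\mathcal G$, its estimator satisfies
$$\sqrt n(\hat\beta_n-\beta)\to\mathcal N(0,J^{-1}\Sigma J^{-1}),\qquad J=\int w(\beta^\top x)xx^\top dG,$$
where $\Sigma$ is the covariance of one user's unbiased estimate of $\psi(\beta)$.

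Under Assumption 2, regularity costs almost nothing. Since $R$ is a nonzero polynomial in $t$ that vanishes at $t=\theta$, there is a least $s\ge1$ with $\partial_t^sR(\theta,\theta)\not\equiv0$. Replacing $R$ by $\partial_t^{s-1}R$ gives an identity with $w\not\equiv0$. This analytic $w$ has finitely many zeros on a compact interval containing all the linear predictors. Multiplying $R$ by a polynomial in $t$ with the same signs as $w$ makes $w\ge0$ there. The result is regular whenever the linear predictors are nonconstant, so we obtain the classification.

**Corollary 1.** Suppose Assumption 2 holds and $x\mapsto\beta^\top x$ is nonconstant for each $\beta\in\mathcal B$. Fix $\epsilon>0$. The following are equivalent.

(a) The response family has a polynomial Stein identity.

(b) Some mechanism, private or not, identifies $\beta$.

(c) Some fixed $\epsilon$-LDP mechanism attains the root-$n$ rate with an asymptotically normal estimator.

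(d) Some sequence of $\epsilon$-LDP mechanisms with boundedly many outputs attains the root-$n$ rate.

### 3.3 The Smallest Alphabet

A *first-order identity* is a pair of bounded functions with
$$F_\theta g_0=\theta F_\theta g_1,\qquad F_\theta g_1>0\qquad(\theta\in I). \tag{3}$$
It gives the normal equations
$$P_{\beta,G}[Xg_0(Y)]=P_{\beta,G}[XX^\top g_1(Y)]\,\beta .$$
These contain $d(d+3)/2$ distinct moments. One of them is known if there is an intercept and $g_1=1$. The matrix on the right is positive definite, uniformly over $\mathcal B\times\mathcal G$. Lemma 3 and the delta method therefore give part (ii) below. Part (i), proved in Appendix A.3, shows that no model can do with fewer symbols.

**Theorem 3.** (i) Every mechanism that identifies $\beta$, private or not, has at least $\binom{d+2}{2}$ outputs without an intercept, and at least $\binom{d+2}{2}-1$ with one.

(ii) Under (3), for every $\epsilon>0$, an $\epsilon$-LDP mechanism with $\binom{d+2}{2}$ outputs attains the root-$n$ rate with an asymptotically normal estimator. With an intercept and $g_1=1$, one output fewer suffices.

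### 3.4 Remark and Limitation

The negative results hold for a correctly specified model and for $M$ arbitrarily close to one. The positive results rely on correct specification for accuracy, but not for privacy.

As in the private-covariate protocol of Ono et al., all users run the same mechanism. A shared random seed must therefore be counted as part of the output. If seeds or user-specific instructions are free, the index in Lemma 3 need not be sent and one bit suffices (cf. Bassily and Smith, 2015). Theorem 1(i) still applies to any fixed finite collection of mechanisms, by stacking their output probabilities in $v$.

Theorem 1(ii) does not exclude slower rates from bounded alphabets that change with $n$. We have not optimized the asymptotic covariance.

## 4 EXAMPLES

### 4.1 Quantile Regression

Let
$$f_\theta(y)=\frac{\alpha(1-\alpha)}{\sigma}\exp\Big\{-\rho_\alpha\Big(\frac{y-\theta}{\sigma}\Big)\Big\},\qquad \rho_\alpha(\tau)=\tau(\alpha-\mathbf 1[\tau<0]),$$
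with $\alpha$ and $\sigma$ known. This asymmetric Laplace family satisfies Assumption 1.

Consider the mechanism of Ono et al. on $[-1,1]^d$, and let $t(y)$ truncate $y$ to $[c_{\rm l},c_{\rm u}]$. Its output probabilities span the functions $x_S$ and $x_St(y)$, where $x_S=\prod_{j\in S}x_j$. Take these as $v$, and put $\Psi(\theta)=F_\theta t$.

If $\Gamma(\beta)$ were singular at some $\beta\neq0$, then $a(x)\Psi(\beta^\top x)=b(x)$ for polynomials $a\ne0$ and $b$. Restricting to a suitable segment would make $\Psi$ rational on an interval. This is impossible, because $\Psi''(\theta)=f_\theta(c_{\rm l})-f_\theta(c_{\rm u})$ is piecewise a nonzero combination of $e^{\alpha\theta/\sigma}$ and $e^{-(1-\alpha)\theta/\sigma}$. Lemma 1 thus applies at every nonzero interior $\beta$.

A different submission works. Choose $[c_{\rm l},c_{\rm u}]\supset I$ and set $g_1=1$ and
$$g_0(y)=t(y)+\frac\sigma\alpha\mathbf 1[y>c_{\rm u}]-\frac{\sigma}{1-\alpha}\mathbf 1[y<c_{\rm l}]-\frac{\sigma(1-2\alpha)}{\alpha(1-\alpha)} .$$
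Both tails are exponential, so the two indicator terms restore the mean lost by truncation. The last term removes the mean of the noise. Hence $F_\theta g_0=\theta$.

**Corollary 2.** In asymmetric Laplace regression, the private-covariate mechanism of Ono et al. does not identify $\beta$. The smallest identifying mechanism has exactly $\binom{d+2}{2}$ outputs, or one fewer with an intercept. It can be taken to be $\epsilon$-LDP and to attain the root-$n$ rate.

This is compatible with their theorems, which concern a limit that depends on $\hat F_{\mathbf X}$. With the nine covariates of their experiment, our submission takes six bits in place of ten.

### 4.2 Generalized Linear Models

Let $Y$ be binary with $\Pr(Y=1)=\mu(\theta)$, where $\mu$ is analytic and $\mu'>0$. An identity (1) is then a relation $a(\theta)\mu(\theta)=b(\theta)$ with polynomials $a\neq0$ and $b$. If $\mu=b/a$ in lowest terms, we may take $a>0$ on $I$. Then $R(t,\theta)=a(t)\mu(\theta)-b(t)$ has $w=a\mu'>0$, so it is regular.

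**Corollary 3.** Some mechanism identifies a binary regression if and only if $\mu$ is rational. In particular, none does when $\mu$ is a distribution function analytic on $\mathbb R$, as for the logit, probit and complementary log-log links.

The second statement holds because a bounded rational function has equal limits at $\pm\infty$.

Next let $f_\theta(y)=e^{\theta y-\Lambda(\theta)}$, where $\nu$ is not a point mass and $I$ lies in the natural parameter space. Both assumptions hold.

**Corollary 4.** Some mechanism identifies this canonical model if and only if $\nu$ dominates a positive multiple of Lebesgue measure on some interval. In that case (3) holds.

See Appendix A.4 for the proof. Gaussian, gamma and inverse Gaussian regression with known dispersion therefore admit finite submissions. Binomial, Poisson and negative binomial regression with canonical links do not. The link matters: Poisson regression with the identity link satisfies (3) with $g_0=\mathbf 1[y=1]$ and $g_1=\mathbf 1[y=0]$.

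### 4.3 Logistic Regression with a Growing Alphabet

By Theorem 1, root-$n$ private logistic regression needs an alphabet that grows with $n$. The next theorem, proved in Appendix A.5, determines the order of the number of bits.

**Theorem 4.** Let $\mu(\theta)=e^\theta/(1+e^\theta)$.

(i) For every $\epsilon>0$, there are $\epsilon$-LDP mechanisms with $O((\log n)^{\lceil k/2\rceil})$ outputs that attain the root-$n$ rate.

(ii) If mechanisms with $m_n$ outputs, private or not, attain the root-$n$ rate, then $m_n^{1+2/k}\log(2m_n)\ge c\log n$ for some $c>0$ and all large $n$.

The number of bits needed thus lies between $(\frac{k}{k+2}-o(1))\log_2\log n$ and $(\lceil k/2\rceil+o(1))\log_2\log n$. We have not determined the leading constant.

## 5 CONCLUSION

For analytic models, a polynomial Stein identity is what allows a finite submission to dispense with a provisional design. First-order identities give protocols with the smallest possible alphabet. The usual models for binary and count data have no identity, and for logistic regression the root-$n$ rate costs $\Theta(\log\log n)$ bits per user.

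## A MATHEMATICAL NOTES

### A.1 For Section 3.1

#### A.1.1 A rationality lemma

We use a classical fact (see Bochner and Martin, 1948). *An analytic function $\phi$ on a box is rational if, in each variable separately, it is a quotient of polynomials of degree at most $D$ with nonvanishing denominator.*

For completeness, here is a proof by induction on the number of variables. Write $\phi=\phi(s,t)$ with $s$ scalar, and fix distinct $s_0,\dots,s_{2D}$. Each $\phi(s_i,\cdot)$ is rational. For polynomials $a,b$ of degree at most $D$ in $s$, the equations $a(s_i,t)\phi(s_i,t)=b(s_i,t)$ are $2D+1$ linear equations in $2D+2$ unknowns over $\mathbb R(t)$. Take a nonzero solution and clear denominators. Necessarily $a\ne0$. For fixed $t$, write $\phi(\cdot,t)=\tilde b/\tilde a$. The polynomial $a\tilde b-b\tilde a$ has degree at most $2D$ and has $2D+1$ roots. Hence $a\phi=b$.

For $\xi=(\xi_2,\dots,\xi_d)\in\mathbb R^{d-1}$, put
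$$p(\beta,\xi)=\Big(\xi,\ \beta_1+\sum_{j\ge2}\beta_j\xi_j\Big)\in\mathbb R^d.$$
For fixed $\beta$, these points form a hyperplane $H_\beta$.

**Lemma 4.** Let $c:\mathcal U\to\mathbb R^m$ be analytic and not identically zero on an open ball $\mathcal U\subset\mathbb R^d$. Put
$$N(p)=\operatorname{span}\{c(\beta):\beta\in\mathcal U,\ p\in H_\beta\}.$$
There are a polynomial $\delta\ne0$, a symmetric polynomial matrix $\Pi$, and an analytic function $\Delta\not\equiv0$ on $\mathcal U\times\mathbb R^{d-1}$ such that, for $p=p(\beta,\xi)$:

(a) $\Pi(p)c(\beta)=\delta(p)c(\beta)$;

(b) the range of $\Pi(p)$ lies in $N(p)$ whenever $\Delta(\beta,\xi)\neq0$.

*Proof.* The set $\{\beta\in\mathcal U:p\in H_\beta\}$ is a convex, relatively open subset of a hyperplane. Its directions are those of the operators $L_j=\partial_{\beta_j}-\xi_j\partial_{\beta_1}$, $j\ge2$. By analyticity, $N(p(\beta,\xi))$ is spanned by the vectors $L^\gamma c(\beta)$ over all multi-indices $\gamma$.

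Choose $(\beta^0,\xi^0)$ where this span has maximal dimension. Choose multi-indices that give a basis there, and let $S(\beta,\xi)$ have the corresponding columns $L^\gamma c(\beta)$. Put $\Delta=\det(S^\top S)$. Wherever $\Delta\neq0$, the orthogonal projector onto $N(p)$ is
$$E(p)=S\operatorname{adj}(S^\top S)S^\top/\Delta. \tag{4}$$
Thus $E$ is analytic near $p^0=p(\beta^0,\xi^0)$. The entries of $S$ are polynomials in $\xi$ whose degrees are bounded independently of $\beta$. Hence, near $p^0$, $E$ is rational of bounded degree along every line contained in an $H_\beta$ with $\beta$ near $\beta^0$.

For small $\tau\ne0$, consider the $d$ linearly independent directions
$$(e_j,\beta_j^0)\quad(2\le j\le d),\qquad (e_2,\beta_2^0+\tau),$$
where the $e_j$ are the coordinate vectors of $\xi$. Every line in one of these directions that passes sufficiently near $p^0$ lies in such an $H_\beta$. Indeed, take the slopes of $\beta^0$, add $\tau$ to $\beta_2$ for the last direction, and adjust $\beta_1$. In the coordinates given by these directions, the classical fact shows that $\delta E=\Pi$ near $p^0$ for polynomials $\delta\neq0$ and $\Pi$.

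Now (a) and the identity $\Delta\,\Pi(p)=\delta(p)S\operatorname{adj}(S^\top S)S^\top$ hold near $(\beta^0,\xi^0)$. Both extend to $\mathcal U\times\mathbb R^{d-1}$ by analyticity. The second gives (b). ∎

#### A.1.2 Proof of Lemma 2

Since $\det\Gamma$ is analytic on the connected set $\mathcal O$, it suffices to rule out $\det\Gamma\equiv0$. In that case, on a small ball $\mathcal U$ where the rank is maximal, Cramer's rule gives a nowhere vanishing analytic vector $c(\beta)\in\ker\Gamma(\beta)$. Using a countable dense set of $\beta$ and continuity, we get, for almost every $x$,
$$c(\beta)^\top u(x,\beta^\top x)=0\qquad\text{for all }\beta\in\mathcal U. \tag{5}$$

Apply Lemma 4. For $x_1\neq0$, put $\xi(x)=(x_2,\dots,x_d)/x_1$ and $p_x(\theta)=(\xi(x),\theta/x_1)$. Then $p_x(\theta)\in H_\beta$ exactly when $\theta=\beta^\top x$. So (5) says that $u(x,\theta)\perp N(p_x(\theta))$ for $\theta\in\mathcal U^\top x$.

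For almost every $x$, the function $\Delta(\cdot,\xi(x))$ is nonzero on some open set. By (b) and symmetry,
$$\Pi(p_x(\theta))\,u(x,\theta)=0 \tag{6}$$
on an open interval of $\theta$, and hence on all of $I$.

For fixed $x$, each row of (6) has the form (1), with each $g_j$ a linear combination of the components of $v(x,\cdot)$. Since there is no polynomial Stein identity, every $F_\theta g_j$ vanishes identically. The two occurrences of $\theta$ can therefore be separated:
$$\Pi(p_x(t))\,u(x,\theta)=0\qquad(t\in\mathbb R,\ \theta\in I).$$
Set $t=\beta^\top x$ and multiply on the left by $c(\beta)^\top$. By (a),
$$\delta(p(\beta,\xi(x)))\;c(\beta)^\top u(x,\theta)=0.$$
Choose $\beta\in\mathcal U$ such that $\delta$ does not vanish identically on $H_\beta$. The first factor is then nonzero for almost every $x$. This contradicts the assumption that $v$ is reduced. ∎

#### A.1.3 Proof of Theorem 1(ii)

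Discard outputs that never occur, and pass to a subsequence with a constant number of outputs. Put
$$v_{n,z}=Q_n(z\mid\cdot)/\sup Q_n(z\mid\cdot)\in[e^{-\epsilon},1].$$
Along a further subsequence, $v_n$ converges weak-* in $L^\infty(\lambda\otimes\nu)$ to some $v$.

Lemmas 1 and 2 give an interior $\beta$ and a path $P_t=P_{\beta+te_1,G_{\beta+te_1}}$ along which $P_tv$ is constant. Its density is differentiable in $L^1$ at $t=0$. The derivative $\dot P$ satisfies $\dot Pv=0$, so $\dot Pv_n\to0$.

Fix $L$ and take $t=3L/\sqrt n$. Then $(P_t-P_0)v_n=t\dot Pv_n+o(t)=o(n^{-1/2})$, and
$$\chi^2(Q_nP_t\,\|\,Q_nP_0)\le e^\epsilon|(P_t-P_0)v_n|^2=o(1/n).$$
The total variation distance between the laws of the $n$ submissions tends to zero. Under one of the two laws, any estimator therefore errs by more than $L/\sqrt n$ with probability at least $1/2-o(1)$. Since $L$ is arbitrary, the root-$n$ rate is not attained. ∎

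### A.2 For Section 3.2: Proof of Theorem 2

By (2), $\psi(b)=\int xR(b^\top x,\beta^\top x)\,dG$. Hence $\psi(\beta)=0$ and $\nabla\psi(\beta)=-J$. Regularity, the bound $G\ge\lambda/M$ and compactness of $\mathcal B$ give a uniform lower bound $\kappa>0$ on the eigenvalues of $J$. The second derivatives of $\psi$ are uniformly bounded on bounded sets. So there is a $\rho>0$, independent of $(\beta,G)$, such that
$$\|\nabla\psi(b)+J\|\le\kappa/2,\qquad|\psi(b)|\ge\kappa|b-\beta|/2\qquad(|b-\beta|\le3\rho). \tag{7}$$

*A pilot estimator.* Give the densities in $\mathcal G$ the weak-* topology. Then $\mathcal B\times\mathcal G$ is compact, and $P_{\beta,G}T$ is continuous for each bounded $T$. By Assumption 1, different coefficients give different record laws. Hence each pair of parameters with $|\beta-\beta'|\ge\rho$ is separated by some bounded statistic. A finite subcover gives a finite vector $T$ and a $\tau>0$ with
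$$|P_{\beta,G}T-P_{\beta',G'}T|\ge\tau\qquad\text{whenever }|\beta-\beta'|\ge\rho.$$

Use Lemma 3 to submit $T$ together with the moments in (2). Fix a finite $\tau/3$-net of the set of vectors $P_{\beta,G}T$, with points in that set. Let $\tilde\beta$ be the coefficient of the net point nearest to the estimate of $P_{\beta,G}T$. Whenever that estimate has error below $\tau/3$, we have $|\tilde\beta-\beta|<\rho$. This event has probability tending to one uniformly.

*The final estimator.* Let $\hat\psi$ be (2) with estimated moments. Uniformly in $(\beta,G)$, both $\hat\psi-\psi$ and its gradient are $O_P(n^{-1/2})$ in supremum norm on bounded sets. Let $\hat\beta_n$ minimize $|\hat\psi|$ over the ball $|b-\tilde\beta|\le2\rho$. On the preceding event, (7) gives
$$|\hat\beta_n-\beta|\le\frac4\kappa\sup_{|b-\beta|\le3\rho}|\hat\psi(b)-\psi(b)| .$$
This is the root-$n$ rate.

With probability tending to one, $\hat\beta_n$ is interior to the ball and $\nabla\hat\psi(\hat\beta_n)$ is invertible. The first-order condition for minimizing $|\hat\psi|^2$ then gives $\hat\psi(\hat\beta_n)=0$. A Taylor expansion yields
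$$\sqrt n(\hat\beta_n-\beta)=J^{-1}\sqrt n\,\hat\psi(\beta)+o_P(1),$$
and the central limit theorem finishes the proof. ∎

### A.3 For Section 3.3: Proof of Theorem 3(i)

We first prove a count in the spirit of Freiman's sumset lemma.

**Lemma 5.** Let $W$ be a $d$-dimensional space of measurable functions on $\mathcal X$, modulo null sets. The functions $x_i\phi$, with $1\le i\le d$ and $\phi\in W$, span at least $d(d+1)/2$ dimensions.

*Proof.* Measurable functions modulo null sets form a vector space over the field of rational functions in the $k$ nonconstant coordinates. Choose a basis for the span of $W$ over this field and clear denominators. This identifies $W$ with a space of polynomial vectors.

In a lexicographic monomial order, $W$ has a basis with distinct leading monomials $\mathfrak m_1,\dots,\mathfrak m_d$. Every $x_i\mathfrak m_j$ is a leading monomial of an element of the product space. For $j\ne l$, the equation $x_i\mathfrak m_j=x_{i'}\mathfrak m_l$ has at most one solution $(i,i')$, also when $x_1=1$. So there are at least $d^2-\binom d2=d(d+1)/2$ distinct leading monomials. ∎

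Let $Q$ identify $\beta$, and let $v$ be its vector of $m$ output probabilities. Choose a ball in $\mathcal B$ on which $\Gamma$ has constant rank $r$. Let $S_\beta$ be the range of $\Gamma(\beta)$, and let $K_\beta$ be the orthogonal projector onto its kernel. Then $K_\beta$ is $C^1$ and $K_\beta u_\beta=0$ almost everywhere. The span $U_\beta$ of the components of $u_\beta$ has dimension $r$ and contains $1$.

Fix $\beta^0$ in the ball. Let $H$ be the $(r-1)$-dimensional space of mean-zero functions in $U_{\beta^0}$, and define
$$\Phi(\beta,h)=\int u_\beta(1+h)\,d\lambda\qquad(h\in H).$$
The map $h\mapsto\int u_\beta h\,d\lambda$ is injective at $\beta^0$, and hence for nearby $\beta$. Together with identification, this makes $\Phi$ injective near $(\beta^0,0)$. By the constant rank theorem, its derivative is injective at some nearby point $(\beta,h)$.

All derivatives of $\Phi$ have coordinate sum zero. The $h$-derivatives span the whole $(r-1)$-dimensional space of zero-sum vectors in $S_\beta$. Thus the $d$ derivatives in $\beta$ are independent modulo $S_\beta$. In other words,
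$$\int K_\beta\dot u_\beta\,x^\top(1+h)\,d\lambda$$
has rank $d$. The span $W$ of the components of $K_\beta\dot u_\beta$ therefore satisfies $d\le\dim W\le m-r$.

Differentiating $K_\beta u_\beta=0$ gives
$$x_iK_\beta\dot u_\beta=-(\partial_iK_\beta)u_\beta .$$
Hence $x_iW\subset U_\beta$ for every $i$, and Lemma 5 gives $r\ge d(d+1)/2$. Without an intercept, every function in the span of the $x_iW$ is $O(|x|)$ almost everywhere. The constant $1\in U_\beta$ then adds one more dimension. Since $m\ge d+r$ and $d+d(d+1)/2=\binom{d+2}{2}-1$, both bounds follow. ∎

### A.4 For Section 4.2: Proof of Corollary 4

Suppose $\nu$ dominates a positive multiple of Lebesgue measure on an interval. On that interval, $dy=q\,d\nu$ with $q$ bounded. Take a nonzero smooth $\phi\ge0$ supported inside it, and put $g_1=\phi q$ and $g_0=-\phi'q$. Integration by parts gives (3), as in the classical identity of Hudson (1978). Theorem 3(ii) then applies.

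Conversely, suppose some mechanism identifies $\beta$. By Theorem 1, there is an identity (1). Put $\sigma_j=g_j\nu$. Then
$$\sum_j\theta^j\int e^{\theta y}\,d\sigma_j=0$$
on $I$, and by analytic continuation on $\theta_0+i\mathbb R$ for $\theta_0\in I$. Uniqueness of Fourier transforms gives $\sum_j(-d/dy)^j\sigma_j=0$ in the sense of distributions.

Let $r$ be the largest index with $\sigma_r\ne0$. The last equation forces $r\ge1$. Integrating it $r$ times expresses $\sigma_r$ as a polynomial plus iterated primitives of locally finite measures. Hence $\sigma_r$ has a right-continuous Lebesgue density that is not identically zero. Its absolute value is bounded below by a positive constant on some interval. Since $|\sigma_r|\le\|g_r\|_\infty\nu$, the conclusion follows. ∎

### A.5 For Section 4.3: Proof of Theorem 4

Constants in this subsection do not depend on $n$, $m$ or $\eta$.

#### A.5.1 Upper bound

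Split the coordinates into two blocks, each with at most $\lceil k/2\rceil$ nonconstant coordinates. Write $x=x'+x''$ accordingly, and put
$$\psi(b)=P_{\beta,G}\Big[X\big(Ye^{-b^\top X'}-(1-Y)e^{b^\top X''}\big)\Big]
=\int x\,\frac{e^{-b^\top x'}(e^{\beta^\top x}-e^{b^\top x})}{1+e^{\beta^\top x}}\,dG .$$
For $b\in\mathcal B$, we have $(\beta-b)^\top\psi(b)\ge\kappa|b-\beta|^2$ with a uniform $\kappa>0$.

Expand the exponentials in the nonconstant coordinates. This expresses $\psi$ through the moments of $x_iy(x')^\gamma$ and $x_i(1-y)(x'')^\gamma$. The coefficients are at most $CB^{|\gamma|}/\gamma!$ for a constant $B$. Keeping the terms with $|\gamma|\le\log n$ leaves an error $o(n^{-1/2})$ and uses $O((\log n)^{\lceil k/2\rceil})$ moments.

Submit these by Lemma 3, with probabilities proportional to $4^{-|\gamma|}$. The normalizing constant is bounded, so
$$\mathbb E\sup_{b\in\mathcal B}|\hat\psi(b)-\psi(b)|\le \frac C{\sqrt n}\sum_\gamma\frac{(2B)^{|\gamma|}}{\gamma!}+o(n^{-1/2})=O(n^{-1/2}).$$
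A minimizer of $|\hat\psi|$ over $\mathcal B$ has error at most $(2/\kappa)\sup|\hat\psi-\psi|$. ∎

#### A.5.2 An approximation lemma

**Lemma 6.** Fix $\rho,\kappa\in(0,1]$, and let $0<\eta\le1$. Let $V\subset L^2(\lambda;\mathbb R^2)$ have dimension $m$. Suppose that, for every $|\beta|\le\rho$, some $g=(g_0,g_1)\in V$ satisfies
$$\|g\|_2\le1,\qquad\|g\|_1\ge\kappa,\qquad\|g_0+e^{\beta^\top x}g_1\|_1\le\eta. \tag{8}$$
Then $\log(1/\eta)\le Cm^{1+2/k}\log(2m)$.

*Proof.* We construct an entire function that is tiny on a real interval but not small at an imaginary point. All integrals are with respect to $\lambda$.

*Reweighting.* We use a regularized M-estimate of scatter (cf. Kent and Tyler, 1991). Let the rows of the $m\times2$ matrix $\Phi(x)$ be an orthonormal basis of $V$. Put $K=4/\kappa^2$ and $\ell(x)=\operatorname{tr}(\Phi^\top A^{-1}\Phi)$. Over positive definite $A$, minimize
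$$\log\det A+\eta^2\operatorname{tr}A^{-1}+Km\int\log\Big(1+\frac{\ell}{Km}\Big).$$
The first two terms are coercive and the third is nonnegative, so a minimizer exists. It satisfies
$$A=\eta^2I_m+\int w\,\Phi\Phi^\top,\qquad w=\Big(1+\frac{\ell}{Km}\Big)^{-1}.$$
Let $a_0,a_1$ be the columns of $A^{-1/2}\Phi$. Then $\ell=|a_0|^2+|a_1|^2$ and
$$\eta^2A^{-1}+\int w(a_0a_0^\top+a_1a_1^\top)=I_m.$$
Taking traces and using $1-w=w\ell/(Km)$, we get
$$w\ell\le Km,\qquad\int w\ell\le m,\qquad\int(1-w)\le1/K.$$

*Choosing a frequency.* Let $\omega$ range over $\pi\mathbb Z^k$, placed on the nonconstant coordinates. Bessel's inequality gives
$$\sum_\omega\Big\|\int w\,e^{i\omega^\top x}a_0a_1^\top\Big\|_F^2\le\int w^2\ell^2\le Km^2.$$
Hence one of these matrices has norm at most $1/4$ for some $\omega$ with $\pi\le R:=|\omega|\le Cm^{2/k}$. Put $t(x)=\omega^\top x/R$ and, for $\zeta\in\mathbb C$,
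$$\begin{aligned}T(\zeta)&=\eta^2A^{-1}+\int w\,(a_0+e^{-\zeta t}a_1)(a_0+e^{\zeta t}a_1)^\top\\&=I_m+\int w\,(e^{\zeta t}a_0a_1^\top+e^{-\zeta t}a_1a_0^\top).\end{aligned}$$
By the Cauchy–Schwarz inequality, $\|T(\zeta)\|\le3e^{\sqrt k|\zeta|}$. Also $\|T(iR)-I_m\|\le1/2$. So the entire function $D=\det T$ satisfies
$$|D(\zeta)|\le3^me^{m\sqrt k|\zeta|},\qquad|D(iR)|\ge2^{-m}.$$

*Smallness on the real interval.* For $\zeta\in[-\rho,\rho]$, take $g=\Phi^\top c$ from (8) with $\beta=\zeta\omega/R$. Then $|c|\le1$. The vector $b=A^{1/2}c$ satisfies $a_j^\top b=g_j$ and
$$|b|\ge\Big(\int w|g|^2\Big)^{1/2}\ge\int w|g|\ge\kappa-K^{-1/2}=\kappa/2.$$
Since $A\succeq\eta^2I_m$ and $w|a_j|\le\sqrt{Km}$, the first formula for $T$ gives $|T(\zeta)b|\le C\sqrt m\,\eta$. Thus the least singular value of $T(\zeta)$ is at most $C\sqrt m\,\eta$, and $|D(\zeta)|\le C^m\eta$.

*Extrapolation.* Let $D_N$ consist of the Taylor terms of $D$ of degree below $N$, and put $B=3^me^{6m\sqrt kR}$. Cauchy's estimates on the circle of radius $6R$ give
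$$|D(\zeta)-D_N(\zeta)|\le2B\big(|\zeta|/(6R)\big)^N\qquad(|\zeta|\le R).$$
Bernstein's inequality for polynomial growth off an interval gives
$$|D_N(iR)|\le\big(R/\rho+\sqrt{1+R^2/\rho^2}\big)^N\max_{[-\rho,\rho]}|D_N|\le(3R/\rho)^N\max_{[-\rho,\rho]}|D_N|.$$
Combining these bounds,
$$2^{-m}\le(3R/\rho)^NC^m\eta+4B\,2^{-N}.$$
Take $N=\lceil C'mR\rceil$, with $C'$ large enough that the last term is at most $2^{-m-1}$. Then $\log(1/\eta)\le CmR\log(3R/\rho)$, which proves the lemma. ∎

#### A.5.3 Lower bound

Choose $L$ such that, for all large $n$, the error exceeds $L/\sqrt n$ with probability at most $1/4$, uniformly. Write $Q=Q_n$. All the laws $P_{\beta,G}$ have uniformly comparable densities, so we may discard outputs of probability zero.

Fix a closed ball in the interior of $\mathcal B$, with center $\beta^0$. For $\beta$ in this ball, put
$$q'=QP_{\beta+3Ln^{-1/2}e_1,\lambda},\qquad q_h=QP_{\beta,(1+h)\lambda},$$
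where $\int h\,d\lambda=0$ and $|h|\le\tau:=1-1/M$. The $n$-fold products of $q'$ and $q_h$ have total variation distance at least $1/2$. Their $\chi^2$-divergence is thus at least $1$, so $\chi^2(q_h\|q')\ge(\log2)/n$.

The set of all $q_h$ is convex. Separating it from $q'$ in the $\chi^2$ norm gives a vector $c$ with
$$\sum_zc_z^2q'_z=1,\qquad c^\top(q'-q_h)\ge\sqrt{(\log2)/n}\quad\text{for every }h. \tag{9}$$
Subtract a constant from all entries of $c$ so that $c^\top q_0=0$. This preserves the inequality in (9) and leaves $\sum_zc_z^2q_{0,z}\le C$.

Define $g_y(x)=\sum_zc_zQ(z\mid x,y)$ for $y=0,1$. Jensen's inequality gives $\|g\|_2\le C$. The function
$$r(x)=\frac{g_0(x)+e^{\beta^\top x}g_1(x)}{1+e^{\beta^\top x}}$$
has mean zero, and $c^\top q_h=\int rh\,d\lambda$. Since $\mu$ is Lipschitz,
$$|c^\top q'|=|c^\top(q'-q_0)|\le Cn^{-1/2}\|g\|_1.$$
Taking $h=0$ in (9) bounds $\|g\|_1$ below by a positive constant. Taking $h=\frac\tau2(\operatorname{sgn}r-\int\operatorname{sgn}r\,d\lambda)$ gives $\|r\|_1\le Cn^{-1/2}$.

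As $\beta$ varies, all these $g$ lie in one space of dimension at most $m_n$. Multiply second components by $e^{(\beta^0)^\top x}$ to recenter the ball at zero, and rescale by a constant. Then (8) holds with $\eta=Cn^{-1/2}$, and Lemma 6 gives $\log n\le Cm_n^{1+2/k}\log(2m_n)$. ∎
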